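# Exact Consensus in Quantum Networks: Finite-Memory Gossip Computes Only Semilinear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which global quantities a quantum network can agree upon when its subsystems have a fixed finite dimension and uniformly random pairs interact through a fixed quantum channel. Agreement must be exact: for every input and network size, the probability that all outputs are correct tends to one. For classical inputs we prove that the computable functions are precisely the semilinear ones, as for classical population protocols. The upper bound allows arbitrary channels, entangled leaders and inputs supplied in entangled blocks. For quantum inputs we consider finite-valued functions of the network size and of the highest weight under a compact connected Lie group. Such an observable can be measured by gossip if and only if the function is semilinear.

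## I. Introduction

Mazzarella, Sarlette and Ticozzi [1] formulated consensus for quantum networks so that global information could be read at a single node. Their swap-based algorithm distributes the expectation of an average of local observables, but not that of a correlation such as $\sigma_z^{\otimes n}$. They asked under which conditions a distributed algorithm can reach *single-measurement consensus*, where all nodes obtain the same outcome in each run. Ticozzi [2] constructed dynamics reaching such states. Novotný et al. [3] determined which expectations a given random unitary dynamics makes locally accessible. We ask what the common outcome can express when *every* interaction between finite-dimensional subsystems is allowed.

The classical answer is a central theorem of distributed computing. Anonymous finite-state agents, interacting in arbitrary pairs, compute exactly the semilinear predicates. The protocols are due to Angluin et al. [4] and the upper bound to Angluin, Aspnes, Eisenstat and Ruppert [5]; see also [6]. That upper bound treats configurations as vectors of counts. A quantum subsystem has a continuum of states, a network state need not factorize, and amplitudes can cancel. Quantum resources also do enlarge what is exactly solvable in other anonymous networks [7]. The recent impossibility results [8], [9] concern different models and tasks.

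We prove two results, both for exact consensus with fixed local dimension and uniformly random pairs.

1. Quantum gossip computes only semilinear functions of the input counts, whatever the channel and whatever states encode the inputs (Theorem 1). This contains the upper bound of [5] for standard population protocols.
2. For a compact connected Lie group acting on quantum inputs, a finite-valued function of the size and the total highest weight is measurable if and only if it is semilinear (Theorem 2). For instance, $n$ qubits can agree on whether their total spin satisfies $J\ge n/4$, but not on whether $J(J+1)\ge n$.

The algorithm in Theorem 2 follows the idea of Schur sampling by SWAP tests, developed for qubits in [10] and for qudits in [11], [12]. Our main contribution is the upper bound.

Its proof borrows several tools. The separation of bounded from unbounded resources imitates Karp and Miller [13]. Finiteness comes from the Noetherian property of symmetric tensor families [14] and from invariant theory [15]. We close tensor wires by postselected teleportation, as in [16], and absorb traces with Razmyslov's central polynomials [17]. The last step is related in spirit to the theorem of Restivo and Reutenauer on supports of rational series [18].

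Section II defines the tasks. Section III analyzes the reachable subspaces. Section IV proves the theorems and gives an example, and Section V lists open questions. Two algebraic lemmas are proved in the Appendix.

## II. Exact Consensus

### A. Classical Consensus and Semilinear Sets

A *linear set* in $\mathbb Z^k$ has the form $x_0+\mathbb Nu_1+\dots+\mathbb Nu_j$. A *semilinear set* is a finite union of linear sets. A finite-valued function is semilinear if its level sets are.

We use the following facts [19]. The semilinear sets are exactly the Boolean combinations of integer linear inequalities and congruences. They are closed under integer affine images and preimages. Each is a finite union of linear sets whose periods $u_i$ are linearly independent.

A classical population protocol updates the finite states of two agents by a fixed rule. Every semilinear function of the input counts has a protocol in which, almost surely, all outputs are eventually correct [4]. This remains true when the inputs may change finitely many times, the function being evaluated on their final values [20].

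### B. Quantum Consensus Definitions

A *quantum gossip protocol* consists of a finite-dimensional Hilbert space $V$, a completely positive trace-preserving map $\Phi$ on the states of $V\otimes V$, and an observable $\sigma=\sum_b b\,\Pi_b$ on $V$. None of them depends on the network size. One step on $n\ge2$ subsystems is

$$\mathcal E=\frac1{n(n-1)}\sum_{i\ne j}\Phi^{(i,j)}.$$

By [1], a state $\rho$ is in single $\sigma$-measurement consensus when $\sum_b\operatorname{Tr}(\Pi_b^{\otimes n}\rho)=1$. We make no assumption that $\sigma$ can be measured during the evolution without disturbing it.

Fix unit vectors $\psi_i\in V^{\otimes n_i}$ for $0\le i\le k$, with $n_0\ge0$ and all other $n_i\ge1$. The vector $\psi_0$ describes optional leaders. For $x\in\mathbb N^k$ put

$$\psi^x=\psi_0\otimes\psi_1^{\otimes x_1}\otimes\dots\otimes\psi_k^{\otimes x_k},\qquad n(x)=n_0+\sum_i x_in_i .$$

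**Definition 1 (Computation).** The protocol *computes* $f$ on these inputs if, whenever $n(x)\ge2$,

$$\lim_{t\to\infty}\operatorname{Tr}\big[\Pi_{f(x)}^{\otimes n(x)}\,\mathcal E^t(|\psi^x\rangle\langle\psi^x|)\big]=1 .$$

**Definition 2 (Measurement).** Let $S_n=\sum_b b\,P_{n,b}$ be observables on $(\mathbb C^d)^{\otimes n}$, in spectral form, with eigenvalues in a common finite set. A protocol, together with an encoding channel $\mathcal I$ from $\mathbb C^d$ to $V$, *measures* $(S_n)$ if for all $n\ge2$, all states $\rho$ and all $b$,

$$\lim_{t\to\infty}\operatorname{Tr}\big[\Pi_b^{\otimes n}\,\mathcal E^t(\mathcal I^{\otimes n}(\rho))\big]=\operatorname{Tr}(P_{n,b}\,\rho).$$

The network then approaches single-measurement consensus, and each local expectation of $\sigma$ tends to $\operatorname{Tr}(S_n\rho)$.

**Example 1: Why might quantum memory help?** Suppose a leader holds a vector proportional to $(1,x_1,x_2,x_2^2)$, where $x_i$ counts the inputs of type $i$ it has met. Incrementing either count is a linear map, and a small multiple of any linear map is a Kraus operator of some channel. On the branch where these updates succeed, the leader can perform a measurement with an outcome that is impossible exactly when $x_1=x_2^2$. Thus four dimensions suffice to express a nonlinear condition on unbounded counts. Theorem 1 implies that this cannot be turned into exact consensus. $\square$

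## III. Quantum Evolutions and Their Reachable Subspaces

Throughout this section a protocol computes $f$, with $k\ge1$ and $n_0\ge2$. We will describe $f$, for inputs with large coordinates, by finitely many commuting matrices.

### A. Reachability and Stable Outputs

A *gate* is a permutation of subsystems, a Kraus operator of $\Phi$ on an ordered pair, or a preparation $u\mapsto u\otimes\psi_i$ with $i\ge1$. A *circuit of degree* $y\in\mathbb N^k$ is a complex linear combination of compositions of gates, each containing $y_i$ preparations of $\psi_i$. Circuits need not be physically implementable. Define

$$R(x)=\{c\psi_0:\ c\text{ is a circuit of degree }x\}.$$

A *contraction* removes a subsystem by applying a linear form to it. An *operation* is a linear combination of compositions of gates and contractions, between fixed numbers of subsystems. Every operation is a sum of circuits followed by contractions. Circuits and operations can also be applied in the presence of idle subsystems.

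Let $P$ be the ring of polynomial functions on $\operatorname{End}(V)$. For $u\in V^{\otimes n}$ and a linear form $e$ on $V^{\otimes n}$, write $[u,e]\in P$ for the function $\xi\mapsto e(\xi^{\otimes n}u)$. Then

$$[u\otimes u',e\otimes e']=[u,e]\,[u',e']. \tag{1}$$

For a subspace $U$, let $\widehat U$ be the span of all $[u,e]$ with $u\in U$. The following standard facts are proved in the Appendix.

**Lemma 1.**

(a) For permutation-invariant subspaces of $V^{\otimes n}$, we have $U\subseteq U'$ if and only if $\widehat U\subseteq\widehat{U'}$.

(b) If a family of subspaces $Z(n)\subseteq V^{\otimes n}$, $n\ge0$, is closed under permutations and contractions, then $\bigoplus_n\widehat{Z(n)^\perp}$ is an ideal of $P$. Every descending chain of such families stabilizes.

The next lemma contains everything we use about trace preservation and convergence.

**Lemma 2.** There are ideals $I_b\subseteq P$ with the following property. If $0\ne U\subseteq R(x)$ is invariant under circuits of degree zero, then $\widehat U\subseteq I_b$ if and only if $b\ne f(x)$.

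*Proof.* Let $\mathcal S_b(n)$ consist of the vectors that every product of Kraus operators, including the empty product, maps into the range of $\Pi_b^{\otimes n}$. This family is closed under permutations and contractions. Let $I_b$ be its ideal from Lemma 1(b). Then $\widehat U\subseteq I_b$ means $U\perp\mathcal S_b(n)$, where $n=n(x)$.

The vectors $u$ satisfying

$$\operatorname{Tr}\big[(1-\Pi_{f(x)}^{\otimes n})\,\mathcal E^t(|u\rangle\langle u|)\big]\to0 \tag{2}$$

form a permutation-invariant subspace. It is invariant under each Kraus operator $K$, because $|Ku\rangle\langle Ku|\le n(n-1)\,\mathcal E(|u\rangle\langle u|)$. It therefore contains $R(x)$.

Since $\mathcal S_b(n)$ is invariant under the Kraus operators, the weight of a state on it cannot decrease under $\mathcal E$. Hence (2) forces $u\perp\mathcal S_b(n)$ for $b\ne f(x)$.

For $0\ne u\in U$, take a limit of time averages of $\mathcal E^t(|u\rangle\langle u|)$. It is stationary, so its support is invariant under the Kraus operators. This support is nonzero and lies in $U$. By (2) it lies in the range of $\Pi_{f(x)}^{\otimes n}$, hence in $\mathcal S_{f(x)}(n)$. $\square$

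### B. Ordinary and Exceptional Subsystems

A *system* is a family of subspaces closed under all operations. Write $Z(u)$ for the system generated by $u$. We now identify a subspace $W\subseteq V$ of local states that are available in unlimited supply.

**Lemma 3.** There exist $x_0$, a nonzero $\mu\in R(x_0)$, a vector $z\in V^{\otimes n(x_0)}$, systems $Y\subset Z=Z(z)$ with $z\notin Y$, and a subspace $W\subseteq V$, such that:

(a) for every circuit $c$, we have $c\mu\ne0$ if and only if $cz\notin Y$;

(b) for each $u\in Z(n)\setminus Y(n)$, some operation $a$ satisfies $au=z$ and $aZ(n)=\mathbb Cz$;

(c) $Z\otimes W\subseteq Z$, and $\psi_i\in W^{\otimes n_i}$ for $i\ge1$;

(d) contraction with a form vanishing on $W$ maps $Z$ into $Y$.

*Proof.* By Lemma 1(b), choose $\mu$ so that $Z(\mu)$ is minimal among the systems generated by nonzero vectors of the spaces $R(x)$. Then $Z(c\mu)=Z(\mu)$ for every circuit $c$ with $c\mu\ne0$.

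Let $\mathfrak B$ be the finite-dimensional algebra of operations from $n(x_0)$ subsystems to $n(x_0)$ subsystems. Choose a simple quotient $q:\mathfrak B\mu\to\Sigma$. Let $X\subseteq\mathfrak B\mu$ be a minimal submodule having $\Sigma$ as a composition factor.

No proper submodule of $X$ has that factor, so neither does their sum $X'$. Thus $X'$ is the unique maximal submodule, there is a surjection $q':X\to\Sigma$ with kernel $X'$, and $\Sigma$ occurs exactly once in $X$. Every vector of $X\setminus X'$ generates $X$.

Choose $z\in X$ with $q'(z)=q(\mu)\ne0$. Put $Z=Z(z)$, so that $Z(n(x_0))=X$. Let $Y$ consist of the vectors of $Z$ that every operation to $n(x_0)$ subsystems sends into $X'$. It is a system, and $z\notin Y$.

(a) For $\beta\in\mathfrak B$ we have $q'(\beta z)=q(\beta\mu)$. If $c\mu\ne0$, some operation satisfies $ac\mu=\mu$, and then $acz\notin X'$. Conversely, $acz\notin X'$ implies $ac\mu\ne0$.

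(b) Let $\varepsilon\in\mathfrak B$ be a primitive idempotent associated with $\Sigma$. Its rank on a module is the multiplicity of $\Sigma$. So $\varepsilon X$ is a line $\mathbb Cz'$ with $z'\notin X'$. Some operation sends $u$ outside $X'$, and hence some operation sends $u$ to $z'$. Follow it by $\varepsilon$ and by an element of $\mathfrak B$ sending $z'$ to $z$.

(c) Put $W=\{w\in V:z\otimes w\in Z\}$. Applying operations to the factor $z$ gives $Z\otimes W\subseteq Z$. Contracting all but one of the new subsystems of $z\otimes\psi_i$ gives $\psi_i\in W^{\otimes n_i}$.

(d) Suppose $u\in Z(n+1)$ and $(1\otimes e)u\notin Y$. Take $a$ from (b) for this contracted vector. Closure under contractions gives $u\in Z(n)\otimes V$, so $(a\otimes1)u=z\otimes w$ with $e(w)=1$. Since $w\in W$, the form $e$ does not vanish on $W$. $\square$

Let $r=\dim W\ge1$ and let $\pi$ be the orthogonal projector onto $W$. Let $\omega\in W^{\otimes r}$ be a unit vector spanning $\bigwedge^rW$. Define

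$$Y_0=\{u\in Z:\ u\otimes W^{\otimes s}\subseteq Y\text{ for all }s\ge0\},\qquad T(n)=Z(n)/Y_0(n).$$

The family $Y_0\subseteq Y$ is a system closed under tensoring with $W$. Thus operations and tensoring with $W$ act on $T$. By Lemma 3(d), contractions vanishing on $W$ act as zero on $T$.

Since $Y$ is closed under contractions, and every vector of $W$ is a contraction of $\omega$, we have for $u\in Z$:

$$\begin{aligned}u\notin Y,\ \ 0\ne w\in W^{\otimes s}\ &\Longrightarrow\ u\otimes w\notin Y,\\ u\notin Y_0\ &\Longrightarrow\ u\otimes\omega^{\otimes s}\notin Y\text{ for all large }s.\end{aligned}\tag{3}$$

The projector $\pi_i$ on subsystem $i$ is a sum of contractions followed by insertions of vectors of $W$. So it preserves $Z$ and $Y_0$. Call subsystem $i$ *ordinary* on the range of $\pi_i$ and *exceptional* on its kernel. Diagonalizing these projectors gives

$$T(n)=\bigoplus_{J\subseteq\{1,\dots,n\}}F(|J|)\otimes W^{\otimes(n-|J|)}. \tag{4}$$

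Here $J$ is the set of exceptional positions, and $F(j)$ is the part of $T(j)$ where all subsystems are exceptional.

Every contraction kills $F(j)$. The preimages in $Z$ of $\bigoplus_{j\ge j_0}F(j)$ therefore form a descending chain as in Lemma 1(b). Consequently there is a largest $\ell\ge0$ with $F(\ell)\ne0$. **At most $\ell$ subsystems are exceptional in any component of $T$.**

Set $m=\ell(r+1)+2$ and $Q=T(m)$, and call the first $m$ subsystems the *workspace*. We regard $Q\otimes W^{\otimes p}$ as a subspace of $T(m+p)$.

Let $\varphi$ be the product of the antisymmetrizing projectors on $\ell$ disjoint groups of $r+1$ workspace subsystems. It is a circuit of degree zero. Since $\bigwedge^{r+1}W=0$, each group contains an exceptional subsystem on the range of $\varphi$. None is left for the other positions, so

$$\varphi\,T(m+p)=\varphi Q\otimes W^{\otimes p}. \tag{5}$$

Also $\varphi Q\ne0$. Indeed, take a nonzero element of $F(\ell)$, group each of its subsystems with a copy of $\omega$, and append two nonzero vectors of $W$. After applying $\varphi$, the component with the original exceptional positions is $(r+1)^{-\ell}$ times the original vector.

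### C. Appending Tensors to a Reachable Vector

A *move* is one of the following finitely many maps:

- a Kraus operator, a projector $\pi_i$, or $1-\pi_i$, acting within the workspace, as a map $Q\to Q$;
- the swap of a workspace subsystem with an outside one, followed by $\pi$ on the latter, as a map $Q\otimes W\to Q\otimes W$;
- a preparation $Q\to Q\otimes W^{\otimes n_i}$.

A *closed diagram* is a tensor network of moves in which every input leg is joined to an output leg of the same type. Cycles are allowed. Only outputs of type $W$ remain open, so its value lies in some $W^{\otimes p}$.

An *open diagram* also contains one copy of a given initial tensor $t_*\in Q\otimes W^{\otimes p_0}$. Its value lies in some $Q\otimes W^{\otimes p}$.

We give $z$ degree $x_0$. Degrees add under circuits and tensor products. The degree of a diagram counts its preparations, plus $\deg t_*$ if it is open. Tensors are always considered together with their degrees.

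Given tensors $v_i$ with factors in $W$, a *$v$-module* is a family $N(x)\subseteq T(n(x))$ of permutation-invariant subspaces with $N(x)\otimes v_i\subseteq N(x+\deg v_i)$. The Appendix derives the following from Hilbert's finiteness theorem.

**Lemma 4.** There are finitely many nonzero values $v_i$ of closed diagrams, of nonzero degrees, with this property. For any initial tensor, the permutations of the values of open diagrams span a $v$-module, and all its $v$-submodules are finitely generated.

A diagram with cycles is not a circuit. We next show that circuits can nevertheless produce its value, together with a fixed by-product $\eta$.

Call a linear map $\theta$, from a subspace of $T(n)$ to $T(n')$, *realizable in degree $y$* if there are $s$ and a circuit $c$ of degree $y$ such that

$$\pi_{\rm aux}\,c(t\otimes\omega^{\otimes s})=\theta(t)\otimes\omega^{\otimes s}\tag{6}$$

for all $t$ in its domain. Here $\pi_{\rm aux}$ applies $\pi$ to the last $rs$ subsystems.

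Circuits are realizable. Realizability is preserved by linear combinations in a fixed degree and by adding idle ordinary subsystems. It is also preserved by composition: use disjoint auxiliary subsystems, so that the first projection commutes with the second circuit.

**Lemma 5.** There is a nonzero tensor $\eta$ with factors in $W$, with an assigned degree, such that $1_Q\otimes\eta$ and all $1_Q\otimes\eta\otimes v_i$ are realizable in their degrees.

*Proof.* Let $\mathrm{Alt}$ be the antisymmetrizing projector on $r$ subsystems. We use

$$\pi^{\otimes r}\mathrm{Alt}=|\omega\rangle\langle\omega|,\qquad \operatorname{Tr}_{2,\dots,r}|\omega\rangle\langle\omega|=\pi/r .\tag{7}$$

*Step 1: moves are realizable.* Place $\omega$ on auxiliary positions $a_1,\dots,a_r$. Apply $\mathrm{Alt}$ to $(i,a_2,\dots,a_r)$, then swap $i$ with $a_1$. By (7), this realizes $\pi_i/r$. All moves are built from these projectors and circuits.

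*Step 2: a $W$-output can be joined to a $W$-input.* Let $\theta:Q\otimes W^{\otimes(p+1)}\to Q\otimes W^{\otimes(p'+1)}$ be realizable. Feed the first subsystem of an additional $\omega$ into its last input. Then apply $\mathrm{Alt}$ to its last output and the other $r-1$ subsystems of $\omega$. By (7), this realizes $r^{-1}\operatorname{Tr}_W\theta$.

*Step 3: realizable maps have enough coefficients.* A *coefficient* of $\beta:Q\to Q\otimes W^{\otimes p}$ is an operator $(1\otimes e)\beta$ on $Q$. We claim that the coefficients of realizable maps span $\operatorname{End}(Q)$.

Take $0\ne t_0\in Q$. By (3) and Lemma 3(b), for some $s$ an operation acts as $t\otimes\omega^{\otimes s}\mapsto\lambda(t)z$, where $\lambda\in Q^*$ and $\lambda(t_0)=1$. As $t_0$ varies, these forms span $Q^*$. Since $z$ generates $Z$, for any $t'\in Q$ a further operation gives

$$t\otimes\omega^{\otimes s}\longmapsto\lambda(t)\,t'\otimes\omega^{\otimes s}.$$

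Write this operation as a sum of circuits followed by contractions. In each term, omit the contractions and apply $\pi$ to those subsystems instead. Also apply $\mathrm{Alt}$ to each of the $s$ auxiliary groups. By (7) and Step 1, each term now defines a realizable map $Q\to Q\otimes W^{\otimes p}$.

Contractions on $T$ factor through $\pi$, so a sum of coefficients of these maps is $t\mapsto\lambda(t)t'$. This proves the claim.

*Step 4: the $Q$-output can be joined to the $Q$-input.* Let $\delta=\dim Q$. By Razmyslov's theorem [17], there is a multilinear noncommutative polynomial $\zeta(X_1,\dots,X_\kappa)$, alternating in its first $\delta^2$ variables, whose values on $\delta\times\delta$ matrices are scalar and not all zero. Left multiplication by a matrix $B$ has trace $\delta\operatorname{Tr}B$, so alternation gives

$$\sum_{j=1}^{\delta^2}\zeta(X_1,\dots,BX_j,\dots,X_\kappa)=\delta\operatorname{Tr}(B)\,\zeta(X_1,\dots,X_\kappa).\tag{8}$$

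By Step 3 and multilinearity, there are realizable $\beta_1,\dots,\beta_\kappa$ with coefficients on which $\zeta$ is nonzero. Evaluate $\zeta(\beta_1,\dots,\beta_\kappa)$ by composing on $Q$ and always placing the outputs of $\beta_j$ in the $j$th block. The result is realizable and equals $1_Q\otimes\eta_0$, where $\eta_0\ne0$ has degree $\sum_j\deg\beta_j$.

Now let $\theta:Q\otimes W^{\otimes p}\to Q\otimes W^{\otimes p'}$ be realizable. Applying (8) coefficientwise, with $B=\theta$ and $X_j=\beta_j$, shows that $1_Q\otimes\operatorname{Tr}_Q\theta\otimes\eta_0$ is realizable.

*Step 5: closed diagrams.* The $Q$-wires arrange the moves of a closed diagram in cycles. Compose the moves along each cycle, leaving all $W$-legs open, and apply Step 4. Then compose the resulting maps and join the $W$-legs by Step 2. For a diagram of value $v$ with $j$ cycles, this realizes $1_Q\otimes v\otimes\eta_0^{\otimes j}$. Since $1_Q\otimes\eta_0$ is realizable, a large enough tensor power of $\eta_0$ serves as $\eta$. $\square$

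The projector $\varphi$ lets us dispense with $\pi_{\rm aux}$.

**Proposition 1.** There is a circuit $c_*$ with $c_*z\notin Y$ such that the following holds. Let $t_*$ be the class of $c_*z$ in $T$, and let $M(x)$ consist of the vectors $ct_*$ of total degree $x$, where $c$ is a circuit. Then:

(a) $t_*\otimes\eta$ and all $t_*\otimes\eta\otimes v_i$ belong to $M$, in their respective degrees;

(b) the $v$-module $M^+$ generated by $M$ is finitely generated.

*Proof.* Choose $u\in\varphi Z(m)\setminus Y_0$. By (3), take $s$ so large that $u\otimes\omega^{\otimes s}\notin Y$ and that $s$ auxiliary copies suffice in Lemma 5.

This vector is a sum of contractions of vectors $cz$, and it is fixed by $\varphi\otimes\mathrm{Alt}^{\otimes s}$. Hence one of the vectors $(\varphi\otimes\mathrm{Alt}^{\otimes s}\otimes1)cz$ lies outside $Y$. Take it as $c_*z$. By (5) and (7),

$$t_*\in\varphi Q\otimes\omega^{\otimes s}\otimes W^{\otimes p}$$

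for some $p$.

(a) Let $c$ realize $1_Q\otimes a$, where $a$ is $\eta$ or $\eta\otimes v_i$. For $t\in\varphi Q$, equations (5) and (6) give

$$\varphi c(t\otimes\omega^{\otimes s})=\varphi\pi_{\rm aux}c(t\otimes\omega^{\otimes s})=t\otimes a\otimes\omega^{\otimes s}.$$

Thus $\varphi c$, followed by a permutation, sends $t_*$ to $t_*\otimes a$.

(b) We show that every $ct_*$ is a combination of permutations of open diagrams with initial tensor $t_*$, of the same degree. This property is clearly preserved by permutations and preparations.

Before applying a Kraus operator, decompose the workspace using the moves $\pi_i$ and $1-\pi_i$. Every nonzero component has at least two ordinary workspace positions. Swap moves can therefore bring both arguments of the Kraus operator into the workspace, displacing only ordinary subsystems. There the Kraus operator is a move. Lemma 4 now applies to $M^+$. $\square$

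### D. From the Quotient Back to the Network

By Lemma 3(a), the rule $cz+Y_0\mapsto c\mu$ defines linear maps

$$\iota:M(x)\to R(x).$$

They commute with circuits, and $\iota(g)\ne0$ exactly when $g$ is represented outside $Y$. They need not commute with tensoring by $v_i$. The next proof controls this failure by a finite-dimensional space.

**Proposition 2.** There exist an algebraically closed field $\mathbb K\supseteq\mathbb C$, a finite-dimensional $\mathbb K$-space $E$, finitely many commuting operators $A_j$ on $E$ with degrees $y_j\in\mathbb N^k\setminus\{0\}$, linear maps $o_b$ defined on $E$, and subspaces $E^0(x)\supseteq E^1(x)\supseteq\cdots$, such that:

(a) for finitely many fixed vectors $\varepsilon_i$ with assigned degrees, $E^0(x)$ lies in the span of the vectors $\big(\prod_jA_j^{\alpha_j}\big)\varepsilon_i$ of total degree $x$;

(b) $A_jE^{L+1}(x)\subseteq E^L(x+y_j)$;

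(c) $o_bE^0(x)=0$ for $b\ne f(x)$;

(d) for each $L$, we have $o_{f(x)}E^L(x)\ne0$ once all coordinates of $x$ are large enough.

*Proof.* Let $\mathcal H$ be the space of families of linear maps $h:M(x)\to V^{\otimes n(x)}$ that commute with circuits. It contains $\iota$. Its dimension $d_0$ is finite, since $h(t_*)$ determines $h$.

For $a=\eta$ or $a=\eta\otimes v_i$, Proposition 1(a) gives $M\otimes a\subseteq M$. Each linear form $e$ on the subsystems of $a$ thus defines an operator on $\mathcal H$:

$$(D_{a,e}h)(g)=(1\otimes e)\,h(g\otimes a).$$

These operators commute, because $h$ commutes with permutations.

Decompose $\mathcal H=\mathcal H_0\oplus\mathcal H_1$, where $\mathcal H_0$ is the joint generalized kernel of the $D_{\eta,e}$ and $\mathcal H_1$ is the sum of their other joint generalized eigenspaces. For a generic $e_0$, the operator $D=D_{\eta,e_0}$ is invertible on $\mathcal H_1$. Write $\iota=\iota_0+\iota_1$ accordingly.

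Let $M^L\subseteq M$ be generated under circuits by $t_*\otimes\eta^{\otimes(d_0+L)}$. Any product of $d_0$ operators $D_{\eta,e}$ kills $\mathcal H_0$, so $\iota=\iota_1$ on $M^0$. Proposition 1(a) gives

$$M^{L+1}\subseteq M^L,\qquad M^{L+1}\otimes v_i\subseteq M^L.\tag{9}$$

If $g\in M^+$, then $g\otimes\eta^{\otimes j}\in M$ for all large $j$. Extend each $h\in\mathcal H_1$ to $M^+$ by

$$h(g)=(1\otimes e_0^{\otimes j})\,(D^{-j}h)(g\otimes\eta^{\otimes j}).$$

By the definition of $D$, this is independent of $j$ and agrees with $h$ on $M$. It commutes with permutations. Applying the formula to $g\otimes v_i$, and grouping $v_i$ with one copy of $\eta$, gives

$$(1\otimes e)\,h(g\otimes v_i)=\big(D_{\eta\otimes v_i,\,e_0\otimes e}\,D^{-1}h\big)(g).\tag{10}$$

For $g\in M^+$ define $\Theta(g,e)\in\mathcal H_1^*\otimes P$ by $h\mapsto[h(g),e]$. Use (10) with the form $e'\circ\xi^{\otimes}$ on the subsystems of $v_i$. This yields

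$$\Theta(g\otimes v_i,\,e\otimes e')=A_{i,e'}\,\Theta(g,e),\tag{11}$$

where $A_{i,e'}$ is the matrix over $P$ whose value at $\xi$ is the transpose of $D_{\eta\otimes v_i,\,e_0\otimes(e'\circ\xi^{\otimes})}D^{-1}$. These matrices commute. Let $e'$ range over a basis, list them as $A_j$, and give $A_{i,e'}$ the degree of $v_i$.

Each $P/I_b$ embeds in a finite-dimensional commutative algebra $B_b$ over an extension field of $\mathbb C$. Indeed, primary decomposition embeds it in a finite product of quotients by primary ideals. By Noether normalization, each quotient is finite over a polynomial subring. It is torsion-free over that subring, because its zero divisors are nilpotent. Pass to the fraction fields of these subrings and extend scalars to a common algebraically closed field $\mathbb K$.

Put $E=\mathcal H_1^*\otimes\prod_bB_b$. Let $E^L(x)$ be the $\mathbb K$-span of the images of the $\Theta(g,e)$ with $g\in M^L(x)$. Let $o_b$ evaluate at $\iota_1$ and project onto $B_b$.

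Property (a) follows from (11) and Proposition 1(b), since permuting $g$ only changes the form $e$. Property (b) follows from (9) and (11).

Finally, $o_bE^L(x)=0$ exactly when $\widehat{\iota M^L(x)}\subseteq I_b$. The subspace $\iota M^L(x)\subseteq R(x)$ is invariant under circuits of degree zero. By (3), $\iota$ does not kill the generator of $M^L$. Appending inputs shows that $\iota M^L(x)\ne0$ whenever $x$ dominates the degree of that generator. Lemma 2 gives (c) and (d). $\square$

## IV. The Power of Quantum Gossip Algorithms

### A. Functions of the Input Counts

**Theorem 1.** If a quantum gossip protocol computes $f$ on inputs $\psi_0,\dots,\psi_k$ in the sense of Definition 1, then $f$ is semilinear.

*Proof.* The restriction of $f$ to a linear set is an instance of the same problem: the input at its base point is the new leader vector, and each period gives a new input block. By decomposing $\{x:n(x)\ge2\}$, we may assume $n_0\ge2$.

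We use induction on $k$, the case $k=0$ being trivial. The intersection of $\mathbb N^k$ with a rational affine hyperplane is a finite union of linear sets with at most $k-1$ periods. By induction $f$ is semilinear there. It suffices to treat the complement of finitely many such hyperplanes.

Apply Proposition 2. Decompose $E=\bigoplus_\chi E_\chi$ into joint generalized eigenspaces, where $A_j$ has eigenvalue $\chi_j$ on $E_\chi$. Let $C_\chi$ be the real cone generated by the $y_j$ with $\chi_j\ne0$. The other $A_j$ are nilpotent on $E_\chi$. By (a), $E^0(x)$ has a nonzero component in $E_\chi$ only if $x$ is within a fixed distance of $C_\chi$.

Choose finitely many nonzero integer linear forms, including the coordinates, such that each $C_\chi$ is defined by weak sign conditions on some of them. Their kernels divide the positive orthant into open chambers. Fix a chamber $\Gamma$, and let $\Gamma_C$ be its integer points where all these forms exceed $C$ in absolute value. A cone $C_\chi$ not containing $\Gamma$ is separated from it by one of the forms. So, for large $C$,

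$$E^0(x)\subseteq E_\Gamma:=\bigoplus_{C_\chi\supseteq\Gamma}E_\chi\qquad(x\in\Gamma_C).\tag{12}$$

*Claim: for each $u\in\Gamma\cap\mathbb Z^k$ there is $q\ge1$ such that, for large $C$, we have $f(x+qu)=f(x)$ for all $x\in\Gamma_C$.*

For a suitable $q$ and each $\chi$ in (12), some monomial in the $A_j$ of degree $qu$ has nonzero eigenvalue on $E_\chi$. A generic linear combination $A$ of these monomials is invertible on $E_\Gamma$. Replace $A$ by a power, and multiply $q$ accordingly, so that no ratio of distinct eigenvalues on $E_\Gamma$ is a root of unity.

For $p\ge1$, the map $\lambda\mapsto\lambda^p$ is then injective on this spectrum and has nonzero derivative there. Hermite interpolation gives $\mathbb K[A^p]=\mathbb K[A]$ on $E_\Gamma$, and this algebra contains $A^{-1}$.

Suppose that $\varepsilon\in E_\Gamma$ and that $o_b(A^j\varepsilon)$ vanishes along an arithmetic progression $j=a,a+p,\dots$ with $\dim E$ terms. By the Cayley–Hamilton theorem, $o_b$ vanishes on $A^a\mathbb K[A^p]\varepsilon$. That space contains $\varepsilon$, so $o_b\varepsilon=0$.

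By van der Waerden's theorem, choose $N$ such that every two-coloring of $\{1,\dots,N\}$ has a monochromatic progression with $\dim E$ terms. Put $L=N\|qu\|_1$, and take $C$ large enough for (12) and for (d) at level $L$.

For $x\in\Gamma_C$ choose $\varepsilon\in E^L(x)$ with $o_{f(x)}\varepsilon\ne0$. By (b), $A^j\varepsilon\in E^0(x+jqu)$ for $j\le N$. By (c) and the preceding argument, the set

$$\{0\le j\le N:\ f(x+jqu)\ne f(x)\}$$

contains no progression with $\dim E$ terms. The same holds with $x+qu\in\Gamma_C$ in place of $x$.

If $f(x)\ne f(x+qu)$, then for each $1\le j\le N$ the value $f(x+jqu)$ differs from at least one of these two values. This gives a two-coloring without a monochromatic progression of that length, a contradiction. The claim follows.

Apply the claim to linearly independent $u_1,\dots,u_k\in\Gamma\cap\mathbb Z^k$, obtaining $q_1,\dots,q_k$ and a common $C$. The set $\Gamma_C$ is closed under adding each $q_iu_i$. Two of its points that are congruent modulo $\sum_i\mathbb Zq_iu_i$ can be brought to a common point by such additions, so they have the same value of $f$. This lattice has finite index, and hence $f$ is semilinear on $\Gamma_C$.

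There are finitely many chambers. The points outside all the sets $\Gamma_C$ lie on finitely many rational affine hyperplanes. $\square$

**Corollary 1.** A finite-valued function of the counts of classical input symbols is computable by a quantum gossip protocol if and only if it is semilinear.

*Proof.* Necessity is Theorem 1. For sufficiency, a classical rule $\tau$ from [4] is the channel with Kraus operators $|\tau(a,a')\rangle\langle a,a'|$. $\square$

*Remark:* Exactness and the all-pairs interaction both matter. Classical protocols already compute more with a small error probability [4], or on graphs of bounded degree [20]. Theorem 1 does cover any protocol required to work on all connected graphs.

### B. A Gossip Algorithm for Collective Measurements

Let a compact connected Lie group $G$ act unitarily on $\mathbb C^d$. Write $V_\lambda$ for its irreducible representation of highest weight $\lambda$. Let $\Omega$ be the set of pairs $(n,\lambda)$ such that $V_\lambda$ occurs in $(\mathbb C^d)^{\otimes n}$, and let $\mathsf P_{n,\lambda}$ be the corresponding isotypic projector. For a finite-valued $g:\Omega\to\mathbb R$ put

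$$S_n=\sum_\lambda g(n,\lambda)\,\mathsf P_{n,\lambda}.\tag{13}$$

For the diagonal torus, these observables are functions of occupation numbers. For $G=U(d)$, every observable invariant under both permutations and common changes of basis is a combination of the $\mathsf P_{n,\lambda}$.

**Theorem 2.** The family (13) can be measured in the sense of Definition 2 if and only if $g$ is semilinear. In that case a single protocol measures it on every connected graph, with ordered adjacent pairs selected uniformly.

*Proof.* *Necessity.* We may assume that the encoding is isometric, by keeping its environment as an idle part of each subsystem.

The degree $n$ part of $\operatorname{Sym}(\mathbb C^d\otimes\mathbb C^d)$, with $G$ acting on the first factor, contains the same irreducible representations as $(\mathbb C^d)^{\otimes n}$. By the Hadziev–Grosshans theorem [21], the highest weight vectors in a finitely generated algebra with a rational action of a connected reductive group span a finitely generated subalgebra. Apply this to the complexification of $G$. It follows that $\Omega$ is a monoid with finitely many generators $(n_i,\lambda_i)$, $n_i\ge1$.

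Choose a highest weight vector for each generator, and let $\psi_i$ be its encoding. A tensor product of highest weight vectors is a highest weight vector. So on $\psi^x$ the protocol computes

$$f(x)=g\Big(\sum_ix_i\,(n_i,\lambda_i)\Big).$$

By Theorem 1, $f$ is semilinear. Apart from the finitely many pairs with $n<2$, the level sets of $g$ are linear images of those of $f$.

*Sufficiency.* Passing to a finite cover, assume that $G$ is the product of a torus and a simply connected semisimple group $G_0$. Let $\operatorname{ht}(\lambda)$ be the pairing of $\lambda$ with the sum of the positive coroots. It is a positive integer on fundamental weights and on simple roots.

Let $H_0$ be the product of the heights of the fundamental weights. Choose a multiple $H$ of $H_0$ that is at least $H_0\operatorname{rank}(G_0)$ and at least the height of every highest weight in $\mathbb C^d$.

Any dominant $G_0$-weight of height at most $2H$ is a sum of two dominant weights of height at most $H$. To see this, write it as a sum of fundamental weights and group equal ones into bundles of height $H_0$. The leftovers have total height at most $H$. Put $H/H_0$ bundles into the first summand, or all bundles if there are fewer, and put the rest into the second.

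Each subsystem stores a classical label $\lambda$ of height at most $H$, a state of $V_\lambda$, and a finite classical register. The torus part of its label never changes, so the local dimension is finite. The encoding measures the summand in a fixed irreducible decomposition of $\mathbb C^d$. Two subsystems with labels $\lambda,\lambda'$ interact as follows.

1. Measure the summand in a fixed irreducible decomposition of $V_\lambda\otimes V_{\lambda'}$.
2. If it is the top component $V_{\lambda+\lambda'}$, keep the labels. Otherwise it is some $V_\nu$ of smaller height. Split $\nu=\nu_1+\nu_2$ as above, keeping the two torus weights. Embed the state as the top component of $V_{\nu_1}\otimes V_{\nu_2}$, and update the labels.
3. Perform one step of a classical protocol with changing inputs [20] that computes $g(n,\sum_i\lambda_i)$ from the current labels.

The function in the last step is semilinear in the label counts, once $g$ is extended by a constant outside $\Omega$. The observable $\sigma$ reads the output of the classical protocol.

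All Kraus operators intertwine the action of $G$. An input of isotypic type $\lambda_*$ therefore keeps this type along every measurement trajectory. Each change of labels decreases their total height, so there are finitely many changes.

Suppose a nonzero vector with labels $\lambda_1,\dots,\lambda_n$ has every pair in its top component. The quadratic Casimir operator of $G_0$ is a sum of one-body and two-body terms. Writing $c(\lambda)$ for its value on $V_\lambda$, it acts on this vector as

$$\sum_ic(\lambda_i)+2\sum_{i<j}(\lambda_i,\lambda_j)=c\Big(\sum_i\lambda_i\Big).$$

Every other component of $\bigotimes_iV_{\lambda_i}$ has a strictly smaller Casimir value, so the vector has type $\sum_i\lambda_i$. This is the standard Casimir argument behind Kostant's quadratic relations [15].

Thus, while $\sum_i\lambda_i\ne\lambda_*$, the next step changes the labels with positive probability. By compactness, this probability is bounded below for fixed $n$. Almost surely the labels stabilize with sum $\lambda_*$, and all outputs then stabilize to $g(n,\lambda_*)$.

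For a general input, the operators giving the output probabilities commute with $G$. They are block diagonal in the isotypic decomposition, so Definition 2 follows by linearity.

On a connected graph, use the equal mixture of this interaction and the swap, following [1]. Within a bounded time, and with probability bounded below, swaps alone bring any prescribed ordered pair of memories onto an edge, where it then interacts. This is all that the stabilization of the labels and the fairness of the classical execution require. $\square$

### C. Example: Qubit Networks

The observable $\sigma_z^{\otimes n}$, which the algorithm of [1] cannot make locally accessible, is the parity of an occupation number. Theorem 2 for the diagonal torus shows that it is measurable with finite additional memory.

For $G=SU(2)$ the highest weight is $2J$, where $J$ is the total spin. Finite-memory gossip can decide whether $J=0$, whether $J\ge n/4$, and whether $2J$ is divisible by three.

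It cannot decide whether $J(J+1)\ge n$. Otherwise the least admissible $2J$ satisfying this inequality would be a function of $n$ with semilinear graph. Such a function is eventually affine on each residue class of some modulus, whereas this one is asymptotic to $2\sqrt n$.

## V. Conclusions and Research Directions

For exact consensus with fixed local dimension and uniformly random pairs, semilinearity limits quantum networks just as it limits classical ones. Quantum memory gives access to collective quantities such as total spin, but among the observables (13) only the semilinear functions of these quantities can be agreed upon.

Three questions remain open. Theorem 2 does not classify families of observables outside the form (13). Theorem 1 relies on chain conditions and gives no explicit bound on the size of a semilinear formula, so quantum protocols may still need much less memory than classical ones. Finally, our results place no restriction on convergence time, and a quantum speed-up for tasks such as exact majority is not excluded.

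## Appendix

### A. Proof of Lemma 1

We prove (a) with an auxiliary finite-dimensional factor $Q$, as needed below. Schur–Weyl duality gives $V^{\otimes n}=\bigoplus_\lambda\mathbb S_\lambda V\otimes[\lambda]$, where the $[\lambda]$ are distinct irreducible representations of the symmetric group. An invariant subspace of $Q\otimes V^{\otimes n}$ thus has the form $U=\bigoplus_\lambda U_\lambda\otimes[\lambda]$, with $U_\lambda\subseteq Q\otimes\mathbb S_\lambda V$.

The matrix coefficients of the representations $\mathbb S_\lambda V$ are linearly independent. Hence $\widehat U\subseteq Q\otimes P$ is identified with $\bigoplus_\lambda U_\lambda\otimes(\mathbb S_\lambda V)^*$, which proves (a).

In (b), the orthogonal complements are closed under permutations and under tensoring with $V$. By (1) they define an ideal. By (a), a strictly descending chain of families gives a strictly ascending chain of ideals, and $P$ is Noetherian. $\square$

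### B. Proof of Lemma 4

We use two classical theorems [15]. By the first fundamental theorem of invariant theory, the polynomial invariants and tensor-valued covariants of mixed tensors, under a product of general linear groups, are spanned by tensor contractions. By Hilbert's theorem, the invariant ring of a finite-dimensional representation of a reductive group is finitely generated, and each module of covariants is finitely generated over it.

Let $\mathcal X$ be the space of all lists of tensors with the same shapes as the moves. The group $GL(Q)\times GL(W)$ acts on $\mathcal X\times\operatorname{Hom}(W,V)$. Its invariants are spanned by the constants and the functions

$$(X,\xi)\mapsto e\big(\xi^{\otimes}\gamma(X)\big),$$

where $\gamma$ is a closed diagram and $e$ is a linear form. Finitely many diagrams therefore supply generators. Evaluate them at the actual moves. Those of degree zero have no open legs and are scalars. Discard these and the zero values, and call the others $v_i$.

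In the same way, the $Q$-valued covariants that are linear in an initial tensor are spanned by the functions of open diagrams. They form a finitely generated module over the invariant ring. Let $g_j$ be the values of open diagrams supplying generators.

All identities can be taken homogeneous in each move, so they respect degrees. Evaluate them at the actual moves and at $t_*$, and apply (1) and Lemma 1(a) with the factor $Q$. This shows that the value of every open diagram is a combination of permutations of tensors $g_j\otimes v_{i_1}\otimes\dots\otimes v_{i_p}$ of the same degree. So the open diagrams span a finitely generated $v$-module $N_0$.

Finally, identify $T$ with $Z\cap Y_0^\perp$. Both $Z$ and $Y_0$ decompose orthogonally as in (4), so this identification respects permutations and tensoring with $W$. A $v$-module $N$ gives a module

$$\bigoplus_x\widehat{N(x)}\,\tau^x\subseteq P[\tau_1,\dots,\tau_k]$$

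over the Noetherian algebra generated by the polynomials $[v_i,e]\,\tau^{\deg v_i}$. For $N_0$ this module is finitely generated. By Lemma 1(a), ascending chains of $v$-submodules of $N_0$ stabilize, so each $v$-submodule is finitely generated. $\square$
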